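# Distributed Terminal Sets for Receding Horizon Consensus of Linear Multi-agent Systems: Constructions and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard design for receding horizon consensus uses a terminal set that is invariant under an auxiliary protocol. A distributed implementation also needs this set to be an intersection of local constraints. This paper asks when both requirements can be met. We consider $M$ identical controllable discrete-time linear agents with bounded inputs on a connected undirected graph, time-invariant terminal sets, and static linear protocols with a common gain. A set has *order* $r$ if each agent constrains only its own state and its first $r$ iterated Laplacian errors. It is shown that 1) if the spectral radius of the agents is at most one, order three suffices on every graph for a suitable graph-dependent gain; 2) if it exceeds one and the degrees are bounded, order $\Omega(\log M)$ is necessary for every gain and every shape of the constraints, and this is attained whenever a fixed inverse optimal design applies; 3) in the latter setting, a closed convex terminal set that tolerates a fixed relative error in the link weights needs a constraint coupling a fixed fraction of all agents. For semi-stable agents with small coupling gain, pairs of agents suffice. Two examples illustrate the results.

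## I. INTRODUCTION

Receding horizon control (RHC) is a natural way to respect input constraints in multi-agent systems (MASs). Its recursive feasibility is usually proved with a terminal set that is invariant under an auxiliary controller [2]. For consensus, that controller is a consensus protocol, and the usual terminal set is a level set of a Lyapunov function of the whole network.

Li, Yan, Shi and Liu [1] construct such protocols and level sets by inverse optimality, for semi-stable and for unstable subsystems. They then replace the level set by one inequality per agent, and analyze the distributed scheme through the centralized one. The local inequalities imply the global one, but the set they define need not be invariant (Section VII). This raises the question studied here: *is there any invariant terminal set that the agents can check locally?*

Three lines of earlier work are relevant. The first constructs structured terminal sets. In [3], [4], the local sets are updated online. In [5], the consensus equilibrium becomes a shared decision variable. In [6], static local sets are obtained from spatially localized closed-loop responses, which are unavailable when every initial state must influence every agent.

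The second concerns max-separable Lyapunov functions, which are well understood for monotone systems [7], [8]. The spread of the states is a classical Lyapunov function for averaging [9]. A stable interconnection without an invariant product set appears in [10], but that example does not address overlapping constraints.

The third concerns the limits of local feedback. Consensus of unstable agents restricts the Laplacian eigenratio [11], and high-order consensus fails on large, poorly connected graphs [12]. Expander graphs can avoid such spectral obstructions [13]. The obstruction found here persists on expanders, where the consensus rate can be independent of $M$. We know of no earlier lower bound on the locality of consensus terminal sets that grows with the network.

The contributions are as follows.

- For spectral radius at most one, a terminal set of order three is constructed on every connected undirected graph, with a small graph-dependent gain. For semi-stable agents, order two suffices under the protocol of [1] with small coupling gain.
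- For spectral radius above one and bounded degree, the order must be $\Omega(\log M)$. The constant is independent of the gain, and the constraints may be nonconvex and agent-dependent. On graphs without leaves, constraints that use all states in a neighborhood need a radius proportional to the girth. The protocol of [1] attains order $O(\log M)$ when its design conditions hold with fixed parameters.
- For the same unstable agents and bounded degree, a closed convex terminal set that is robust to a fixed error in the link weights needs a constraint on $\Omega(M)$ agents, even if distant agents may be grouped.

Sections II and III give the preliminaries and the problem. Section IV contains the constructions and Section V the lower bounds. Section VI discusses the assumptions, Section VII gives examples, and Section VIII concludes.

*Notation:* $\rho(\cdot)$ is the spectral radius, $\|\cdot\|_2$ is the Euclidean or spectral norm, $\|x\|_S^2=x^{\rm T}Sx$, and $\|X\|_\infty$ is the largest modulus of an entry of $X$. The block of a stacked vector $X$ that belongs to agent $i$ is $X_i$.

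## II. Graph Theory and Preliminary Results

The graph is connected and undirected, with unit weights, $M\ge2$ nodes and degrees at most $\Delta$, where $\Delta\ge2$. Its distance is $d(i,j)$. A ball of radius $k$ has at most $(\Delta+1)^k$ nodes. The Laplacian $\mathcal L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_M\le2\Delta$. The Laplacian with symmetric edge weights $w$ is $\mathcal L_w$. We abbreviate $(\mathcal L\otimes I)X$ to $\mathcal LX$.

For a polynomial matrix $P(z)=\sum_kP_kz^k$, put $P(\mathcal L)=\sum_k\mathcal L^k\otimes P_k$. For a scalar polynomial, put $\|p\|=\sum_k|p_k|(2\Delta)^k$. This norm is submultiplicative. For a row $\phi$ of polynomials, $\|\phi\|$ is the sum of the norms of its entries. Then
$$\|\phi(\mathcal L)X\|_\infty\le\|\phi\|\,\|X\|_\infty. \tag{1}$$

**Lemma 1.**

1) If $y\in\mathbb C^M$ is supported on at most $M/2$ nodes, then
$$y^*\mathcal Ly\ge\tfrac{\lambda_2}{2}\|y\|_2^2,\qquad \sum_{\text{edges }\{i,j\}}|y_i-y_j|\ge\tfrac{\lambda_2}{2}\sum_i|y_i|.$$
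2) If $\deg p\le d$ and the diameter exceeds $d$, then $\|p\|\le C(d,\Delta)\|\mathcal Lp(\mathcal L)\|_2$.

*Proof.* 1) By Cauchy–Schwarz, the projection of $y$ on the constants has squared norm at most $\|y\|_2^2/2$. This gives the first inequality. Apply it to the indicator of $\{i:|y_i|>\tau\}$ and integrate over $\tau>0$ to get the second.

2) For $k\le d$, choose $i,j$ at distance $k+1$. Then $(\mathcal L^l)_{ij}=0$ for $l\le k$, and $(\mathcal L^{k+1})_{ij}$ is a nonzero integer. Hence
$$|p_k|\le\|\mathcal Lp(\mathcal L)\|_2+\sum_{l>k}|p_l|(2\Delta)^{l+1}.$$
Downward induction on $k$ finishes the proof. ∎

## III. Problem Formulation

Each agent obeys
$$x_i^+=Ax_i+Bu_i,\qquad x_i\in\mathbb R^n,\quad u_i\in\mathcal U_i,$$
where $(A,B)$ is controllable and $\mathcal U_i$ is a compact neighborhood of the origin. The auxiliary protocol is $u_i=-K(\mathcal LX)_i$. The closed loop is
$$X^+=F(\mathcal L)X,\qquad F(z)=A-zBK.$$
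We call $K$ a *consensus gain* if $\rho(F(\lambda_j))<1$ for all $j\ge2$.

**Definition 1.** A *terminal set* for a consensus gain $K$ is a set $\mathcal T\subseteq\mathbb R^{Mn}$ such that

1) $\mathcal T$ contains a neighborhood of the origin;
2) $-K(\mathcal LX)_i\in\mathcal U_i$ for all $X\in\mathcal T$ and all $i$;
3) $F(\mathcal L)\mathcal T\subseteq\mathcal T$.

It is *$\varepsilon$-robust* if $F(\mathcal L_w)\mathcal T\subseteq\mathcal T$ for all weights in $[1-\varepsilon,1+\varepsilon]$.

Conditions 2) and 3) are what make a feasible plan remain feasible when it is shifted and extended by the protocol.

**Definition 2.** Let $r,s\ge1$ be integers. A set $\mathcal T$ has

1) *order $r$* if $\mathcal T=\{X:(X_i,(\mathcal LX)_i,\dots,(\mathcal L^rX)_i)\in\Omega_i\text{ for all }i\}$;
2) *radius $r$* if $\mathcal T=\{X:(X_j)_{d(i,j)\le r}\in\Omega_i\text{ for all }i\}$;
3) *width $s$* if it is an intersection of closed convex sets, each defined by a condition on the states of at most $s$ agents.

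The sets $\Omega_i$ are arbitrary. In 3), any number of constraints is allowed, and the agents in a constraint may lie anywhere.

A set of order $r$ is checked by repeating the protocol's own data exchange $r$ times, and it has radius $r$. The constraints in [1, Lemma 6] have order one:
$$\mu X_i^{\rm T}S_2(\mathcal LX)_i\le\beta^2/M,\qquad i=1,\dots,M. \tag{2}$$

Our constructions use a seminorm $p$ that vanishes exactly on the consensus subspace and satisfies $p(F(\mathcal L)X)\le\theta p(X)$ for some $\theta<1$. Then $K$ is a consensus gain, and $\{p\le b\}$ is a terminal set for all small $b>0$. We call such a set *contractive*.

**Problem 1.** How small can the order, radius and width of a terminal set be as the network grows?

## IV. Terminal Sets for Subsystems without Exponentially Unstable Modes

In this section the graph is fixed, and constants may depend on it.

### A. Two Contracting Norms

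One averaging step need not strictly decrease the maximum norm, because a state can be constant around its maximum. The following norms remove this defect. The first is modeled on the gradient estimates of Li and Yau [14]. The second uses a concave function of distance, as is common in coupling arguments [15].

Put $\xi=2\sqrt M/\lambda_2$, $\vartheta=1/(4\Delta)$ and $\varrho_{ij}=1-\vartheta^{d(i,j)}$. Define
$$\nu_1(y)=\max_i\big(|y_i|^2+\xi^2|(\mathcal Ly)_i|^2\big)^{1/2},\qquad \nu_2(y)=\max_{i\ne j}\frac{|y_i-y_j|}{\varrho_{ij}}.$$

**Lemma 2.** There is $\sigma>0$ such that, for $0\le h\le1/(3\Delta)$:

1) $\nu_1((I-h\mathcal L)y)\le(1-\sigma h)\nu_1(y)$ for all $y\in\mathbb C^M$ with zero sum;
2) $\nu_2((I-h\mathcal L_w)y)\le(1-\sigma h)\nu_2(y)$ for all $y$ and all weights in $[1/2,3/2]$.

*Proof.* By convexity, it suffices to prove strict contraction at $h=1/(3\Delta)$.

1) Let $\nu_1(y)=1$. Then $\|y\|_2\le\|\mathcal Ly\|_2/\lambda_2\le1/2$. The pairs $(y_j,\xi(\mathcal Ly)_j)$ lie in the unit ball of $\mathbb C^2$. After one step, the pair at $i$ is a convex combination, with positive weights, of the pairs at $i$ and its neighbors. If it had norm one, all these pairs would equal the same unit vector. This would give $(\mathcal Ly)_i=0$ and $|y_i|=1$, a contradiction. Compactness gives a uniform margin.

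2) Let $\nu_2(y)\le1$ and $y^+=(I-h\mathcal L_w)y$. For $i\neq j$, the difference $y_i^+-y_j^+$ is a convex combination of $y_k-y_j$ with weights $hw_{ik}$, of $y_i-y_l$ with weights $hw_{jl}$, and of $y_i-y_j$. Thus
$$|y_i^+-y_j^+|\le\varrho_{ij}+h\sum_kw_{ik}(\varrho_{kj}-\varrho_{ij})+h\sum_lw_{jl}(\varrho_{il}-\varrho_{ij}).$$
In each sum, at least one neighbor shortens the distance. Each sum is therefore at most
$$(1-\vartheta)\vartheta^{d(i,j)-1}\big(-\tfrac12+\tfrac32\Delta\vartheta\big)<0.\qquad ∎$$

### B. Semi-stable Subsystems

Here *semi-stable* means that all eigenvalues of $A$ lie in the open unit disc, except possibly a simple eigenvalue $1$.

**Theorem 1.** Let $A$ be semi-stable, let $S>0$ satisfy $A^{\rm T}SA\le S$, and let $R>0$. On every graph there is $c_0>0$ such that, for $0<c\le c_0$, the gain $K=cR^{-1}B^{\rm T}SA$ has

1) a contractive terminal set of order two;
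2) a contractive, $\frac12$-robust terminal set of width two.

The inverse optimal gain of [1, Theorem 3] is the case $S=S_2$, $R=(1+\alpha)B^{\rm T}S_2B$.

*Proof.* Let $Av=v$ and $v^{\rm T}Sv=1$. The semidefinite form $S-A^{\rm T}SA$ vanishes at $v$, so $A^{\rm T}Sv=Sv$. Controllability gives $B^{\rm T}Sv\ne0$, and hence $\chi=v^{\rm T}SBR^{-1}B^{\rm T}Sv>0$.

Use the coordinate $y=v^{\rm T}Sx$ and coordinates $\zeta$ on the stable subspace. If $1$ is not an eigenvalue, omit $y$. Choose a norm $|\cdot|_s$ in which the stable block $A_s$ has norm less than one. Uniformly over weights in $[1/2,3/2]$, the closed loop is
$$y^+=(I-c\chi\mathcal L_w)y+O(c)\zeta,\qquad \zeta^+=(I\otimes A_s+O(c))\zeta+O(c)y.$$

For 1), take unit weights, and give the zero-sum states the norm
$$\max\{\nu_1(y),\ c^{-1/2}\max_i|\zeta_i|_s\}.$$
Starting from the unit ball, the two terms after one step are at most $1-\sigma\chi c+O(c^{3/2})$ and $|A_s|_s+O(c^{1/2})$. Both are less than one for small $c$. Let $p(X)$ be this norm of $\mathcal LX$. Since $\mathcal L$ commutes with $F(\mathcal L)$, the seminorm $p$ is contracted. Its sublevel sets have order two.

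For 2), the same estimates, taken modulo consensus states, apply to
$$p(X)=\max\{\nu_2(y),\ c^{-1/2}\max_{i,j}|\zeta_i-\zeta_j|_s\}.\qquad ∎$$

### C. General Eigenvalues on the Unit Circle

The next result includes oscillators and chains of integrators. It combines Lemma 2 with the classical low-gain scaling [16] and first-order averaging.

**Theorem 2.** If $\rho(A)\le1$, then on every graph some gain has a contractive terminal set of order three.

*Proof.* Split $\mathbb C^n$ into the stable subspace and the generalized eigenspaces of the eigenvalues $\omega$ with $|\omega|=1$. All choices below are made real for real $\omega$ and conjugate for conjugate $\omega$, so the final gain is real.

On one such eigenspace, $A=\omega(I+N)$ with $N$ nilpotent. Take Jordan chains $b,Nb,N^2b,\dots$, and use the basis $h^{-k}N^kb$ for a small $h>0$. List the coordinates $x'$ of the chain heads $b$ first and the remaining coordinates $\zeta$, if any, second. The blocks of $A$ and $B$ become $\omega(I+h\Sigma)$ and $B_\omega+O(h)$, where
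$$\Sigma=\begin{bmatrix}0&0\\ \Sigma_{21}&\Sigma_{22}\end{bmatrix},\qquad B_\omega=\begin{bmatrix}B'\\0\end{bmatrix}$$
do not depend on $h$. By controllability, $B'$ has full row rank. The pair $(\Sigma_{22},\Sigma_{21})$ consists of shift chains and is controllable.

Choose $\Gamma$ such that $\tilde A=\Sigma_{22}-\Sigma_{21}\Gamma$ is Hurwitz, and put $y=x'+\Gamma\zeta$. For $\chi>0$, choose $K_\omega$ with $B'K_\omega x=\omega\chi y$. In the coordinates $(y,\zeta)$,
$$T_\omega(z):=\Sigma-z\bar\omega B_\omega K_\omega=\begin{bmatrix}-\chi zI+C_1&C_2\\ \Sigma_{21}&\tilde A\end{bmatrix},$$
where $C_1,C_2$ do not depend on $\chi$.

Take a quadratic Lyapunov norm with $|I+h\tilde A|_0\le1-\sigma_0h$ for small $h$, where $\sigma_0>0$. On zero-sum states use the norm
$$\max\{\nu_1(y),\ \eta\max_i|\zeta_i|_0\},$$
with $\nu_1$ maximized over the components of $y$. After applying $I+hT_\omega(\mathcal L)$ to the unit ball, the two terms are at most
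$$1-\sigma\chi h+Ch(1+1/\eta)\qquad\text{and}\qquad1-\sigma_0h+C\eta h.$$
Fix $\eta$ small and then $\chi$ large. Then $I+hT_\omega(\mathcal L)$ has norm at most $1-\sigma_1h$ for some $\sigma_1>0$ and all small $h$.

Let $K$ equal $hK_\omega$ on each eigenspace and zero on the stable subspace. In the scaled coordinates,
$$F(z)={\rm diag}\big((\omega(I+hT_\omega(z)))_\omega,\ A_s\big)+hzE+O(h^2),$$
where $E$ is constant with zero diagonal blocks. The blocks of $A_0={\rm diag}((\omega I)_\omega,A_s)$ have disjoint spectra, so $A_0Y-YA_0=E$ has a solution $Y$. Conjugation by $I+h\mathcal L\otimes Y$ removes the term $h\mathcal L\otimes E$, up to $O(h^2)$.

Take the maximum of the above block norms and, on the stable block, of $|\cdot|_s$ over all agents, where $|A_s|_s<1$. The conjugated closed loop has norm at most $1-\sigma_1h+O(h^2)<1$ for small $h$. Let $p(X)$ be this norm of $(I+h\mathcal L\otimes Y)\mathcal LX$. Then $p$ is contracted and vanishes exactly on consensus states. It is a maximum over $i$ of seminorms of $((\mathcal LX)_i,(\mathcal L^2X)_i,(\mathcal L^3X)_i)$. ∎

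## V. Terminal Sets for Subsystems with Exponentially Unstable Modes

Let $\rho(A)>1$, and put $\gamma=\rho(A)^{1/2}$. In this section $C$ denotes constants that depend only on $A$ and $\Delta$.

### A. A Property of All Consensus Gains

**Lemma 3.** There is $\lambda_0\in(0,1]$, depending only on $A$ and $\Delta$, with the following property. If the diameter exceeds $n$ and $K$ is a consensus gain, then $\rho(F(z))\ge\gamma$ for $|z|\le\lambda_0$. In particular, $\lambda_2>\lambda_0$.

*Proof.* Each coefficient of the characteristic polynomial of $F(z)$ is a polynomial $p(z)$ of degree at most $n$, with $|p(\lambda_j)|\le2^n$ for $j\ge2$. Thus $\|\mathcal Lp(\mathcal L)\|_2\le2^{n+1}\Delta$, and Lemma 1 gives $\|p\|\le C$. For $|z|\le1$, the characteristic polynomials of $F(z)$ and $A$ therefore differ by at most $C|z|$ in each coefficient. Continuity of roots finishes the proof. ∎

### B. Amplification of Local Constraints

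The idea is as follows. Invariance puts the forward images of a small family of states in $\mathcal T$. To each single agent, these images are indistinguishable from a larger family. Locality then puts the larger family in $\mathcal T$, and repetition violates the input constraints.

The next lemma supplies the families. It adapts the maximal-determinant proof of Auerbach's lemma. Let $\mathcal P_r$ be the space of rows of $n$ complex polynomials of degree at most $r$.

**Lemma 4.** Let $\mathcal I$ be a compact interval and let $u:\mathcal I\to\mathbb C^n$ be bounded. There are an $n\times n$ polynomial matrix $V$ of degree at most $(n-1)r$ and a polynomial $q$ of degree at most $nr$, with $\|q\|=1$, such that

1) $\|\phi V\|\le\sup_{\mathcal I}|\phi u|$ for all $\phi\in\mathcal P_r$;
2) for each $z\in\mathcal I$, there is $b\in\mathbb C^n$ with $\|b\|_\infty\le n$ and $V(z)b=q(z)u(z)$.

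*Proof.* Let $0<\tau\le1$. Among the square matrices whose rows lie in the compact set
$$\{\phi\in\mathcal P_r:\sup_{\mathcal I}|\phi u|+\tau\|\phi\|\le1\},$$
choose $\Phi$ maximizing $d_\tau=\|\det\Phi\|$. Then $d_\tau>0$. Put $V_\tau={\rm adj}\,\Phi/(nd_\tau)$ and $q_\tau=\det\Phi/d_\tau$.

The $l$-th entry of $\phi\,{\rm adj}\,\Phi$ is the determinant of $\Phi$ with row $l$ replaced by $\phi$. Maximality gives
$$\|\phi V_\tau\|\le\sup_{\mathcal I}|\phi u|+\tau\|\phi\|.$$
Property 2) holds for $V_\tau,q_\tau$ with $b=n\Phi(z)u(z)$. Constant rows $\phi$ show that $V_\tau$ is bounded. Take a subsequential limit of $(V_\tau,q_\tau)$ as $\tau\to0$. For each $z$, property 2) survives by compactness of $\{\|b\|_\infty\le n\}$. ∎

**Lemma 5.** Let $r,t\ge1$ be integers, let the diameter exceed $nr$, and let $\mathcal I=[-\eta,0]$ with $0<\eta\le\lambda_0$. Let $\mathcal T$ be a terminal set. Suppose there are nonempty sets of nodes $Z_i$ and a number $H$ such that

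(a) $\mathcal T=\{X:J_iX\in\Omega_i\text{ for all }i\}$, where $J_iX=((\mathcal L^kX)_j)_{j\in Z_i,\,0\le k\le r}$;

(b) for each $i$, $j\in Z_i$ and $z\in\mathcal I$, some $f\in\mathbb R^M$ satisfies $|Z_i|\,\|f\|_\infty\le H$ and
$$(\mathcal L^kf)_{j'}=z^k\delta_{jj'}\qquad(j'\in Z_i,\ 0\le k\le t+nr).$$

Then $\gamma^t\le nH\,C_\eta^{nr}$, where $C_\eta=11(\Delta+1)/\eta$.

*Proof.* Put $\Lambda=\gamma^t/(nH)$. By Lemma 3, for each $z\in\mathcal I$ we can choose a unit eigenvector $v(z)$ of $F(z)$ whose eigenvalue $a(z)$ satisfies $|a(z)|\ge\gamma$. For a scalar polynomial $m$, define
$$\mathcal X_m=\{X\in\mathbb C^{Mn}:\ \|\phi(\mathcal L)X\|_\infty\le\sup_{\mathcal I}|m\phi v|\ \text{ for all }\phi\in\mathcal P_r\}.$$
Call $m$ *good* if ${\rm Re}\,\mathcal X_m\subseteq\mathcal T$. A small constant $m_0>0$ is good, since $\|X\|_\infty\le m_0$ on $\mathcal X_{m_0}$. For a good $m$, take $V$ and $q$ from Lemma 4 with $u=mv$.

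*Step 1: $\Lambda qm$ is good.* By (1) and Lemma 4, $V(\mathcal L)W\in\mathcal X_m$ whenever $\|W\|_\infty\le1$. By invariance, the real part of
$$\mathcal Y=\{(F^tV)(\mathcal L)W:\ W\in\mathbb C^{Mn},\ \|W\|_\infty\le1\}$$
lies in $\mathcal T$.

Fix $X\in\mathcal X_{\Lambda qm}$ and an agent $i$. Every linear functional of $J_iX$ has the form
$$\ell(X)=\sum_{j\in Z_i}(\phi_j(\mathcal L)X)_j,\qquad\phi_j\in\mathcal P_r.$$
For $j\in Z_i$ and $z\in\mathcal I$, take $f$ from (b) and $b$ from Lemma 4. Put $W=|Z_i|\,f\otimes b/(nH)$, so that $\|W\|_\infty\le1$. Each $\phi_{j'}F^tV$ has degree at most $t+nr$. Hence
$$\ell\big((F^tV)(\mathcal L)W\big)=\frac{|Z_i|}{nH}\,a(z)^tq(z)m(z)\phi_j(z)v(z).$$
It follows that
$$\max_{\mathcal Y}|\ell|\ge|Z_i|\max_{j\in Z_i}\sup_{\mathcal I}|\Lambda qm\phi_jv|\ge|\ell(X)|.$$
The set $J_i\mathcal Y$ is compact, convex and balanced, so the separation theorem gives $J_iX\in J_i\mathcal Y$. Taking real parts gives $J_i({\rm Re}\,X)\in\Omega_i$. This holds for every $i$, so ${\rm Re}\,X\in\mathcal T$.

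*Step 2: $\sup_{\mathcal I}|qm|$ has a bound independent of the good polynomial $m$.* For $\|W\|_\infty\le1$, the real and imaginary parts of $V(\mathcal L)W$ lie in $\mathcal T$. The input constraints therefore bound $(\mathcal L\otimes K)V(\mathcal L)$. Lemma 1 then bounds the coefficients of $KV$, and Lemma 4 bounds $qmKv$ on $\mathcal I$.

It remains to see that $\inf_{\mathcal I}\|Kv\|_2>0$. Otherwise, a limit gives a unit vector $v$ with $Kv=0$, $Av=av$ and $|a|\ge\gamma$. This contradicts $\rho(F(\lambda_2))<1$.

*Step 3: iteration.* Steps 1 and 2 produce polynomials $m_l=m_0\Lambda^lq_1\cdots q_l$ that are uniformly bounded on $\mathcal I$, where $\|q_k\|=1$ and $\deg q_k\le nr$.

The geometric mean of $|z-\zeta|$ over $\mathcal I$ is at least $\eta/(2{\rm e})$ for every $\zeta\in\mathbb C$. It is at least $|\zeta|/2$ if $|\zeta|>2$. It is therefore always at least $(2\Delta+|\zeta|)/C_\eta=\|z-\zeta\|/C_\eta$. Factoring $q_k$ shows that the geometric mean of $|q_k|$ is at least $C_\eta^{-nr}$. Thus
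$$\sup_{\mathcal I}|m_l|\ge m_0(\Lambda C_\eta^{-nr})^l,$$
which forces $\Lambda\le C_\eta^{nr}$. ∎

### C. Order and Radius

**Theorem 3.** Let $\rho(A)>1$. There is $\kappa>0$, depending only on $A$ and $\Delta$, such that for every $B$, every graph with degrees at most $\Delta$ and every consensus gain:

1) a terminal set of order $r$ satisfies $r\ge\kappa\log M$;
2) if all degrees are at least two and the girth is $g$, a terminal set of radius $r$ satisfies $r\ge\kappa g$.

*Proof of Part 1).* Let $D$ be the largest integer with $(\Delta+1)^D\le M/2$. It suffices to show $D\le Cr$, so assume $D>nr$. The diameter exceeds $D$. We apply Lemma 5 with $t=D-nr$ and $Z_i=\{i\}$.

Let $U$ be the ball of radius $D$ around $i$. By Lemmas 1 and 3, the principal submatrix $\mathcal L_U$ satisfies $\mathcal L_U\ge(\lambda_0/2)I$. Let $\tau$ be the exit time from $U$ of the continuous-time random walk with generator $-\mathcal L$. Then
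$$\mathbb P_i(\tau>s)=({\rm e}^{-s\mathcal L_U}\mathbf 1)_i\le|U|^{1/2}{\rm e}^{-\lambda_0s/2}.$$
Integrating the minimum of this bound and one gives
$$\mathbb E_i\tau\le(2+\log|U|)/\lambda_0\le C_0D,\qquad C_0=(2+\log(\Delta+1))/\lambda_0.$$

Fix $\eta=\min\{\lambda_0,(\log\gamma)/(2C_0)\}$. For $z\in[-\eta,0]$, the function $\psi_j=\mathbb E_j{\rm e}^{z\tau}$ takes values in $(0,1]$ and satisfies $\mathcal L\psi=z\psi$ on $U$. Jensen's inequality gives $\psi_i\ge\gamma^{-D/2}$. So $f=\psi/\psi_i$ satisfies (b) with $H=\gamma^{D/2}$. Lemma 5 yields
$$\gamma^{D/2}\le n(\gamma C_\eta)^{nr},$$
and hence $D\le Cr$.

*Proof of Part 2).* Put $D=\lfloor g/2\rfloor-1-r$. Again it suffices to show $D\le Cr$, so assume $D>nr$ and put $t=D-nr$. The diameter exceeds $D$. The ball of radius $D+r$ around $i$ induces a tree rooted at $i$, in which every node of depth less than $D+r$ has a child. Mark one child of each node of depth less than $r$. Let $Z_i$ consist of the unmarked nodes of depth at most $r$.

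If $j$ is the marked child of $k$, then
$$X_j=\deg(k)X_k-(\mathcal LX)_k-\sum_{l\sim k,\ l\ne j}X_l. \tag{3}$$
The sum involves only unmarked siblings of $j$ and the parent of $k$. By induction on depth, the state at a node of depth $d\le r$ is a fixed linear combination of the values $(\mathcal L^lX)_{j'}$ with $j'\in Z_i$ and $l\le d$. This proves (a).

For (b), fix $\eta\le\lambda_0$ with $1+2\sqrt\eta\le\gamma^{1/2}$. Prescribe $f_{j'}=\delta_{jj'}$ on $Z_i$. Determine the marked values by (3), so that $\mathcal Lf=zf$ at depths less than $r$. Then $|f|\le(2\Delta)^r$ up to depth $r$.

At each node $k$ of depth $r,\dots,D+r-1$, give all children the common value that makes $(\mathcal Lf)_k=zf_k$. Write $\partial_k$ for $f_k$ minus the value at the parent of $k$. A child $l$ of $k$ then satisfies
$$(\deg(k)-1)\partial_l=\partial_k-zf_k.$$
Thus $\max\{|f_k|,|\partial_k|/\sqrt\eta\}$ grows by a factor of at most $1+2\sqrt\eta$ per level. Set $f=0$ outside the ball. Since $\mathcal Lf=zf$ at all depths less than $D+r$, condition (b) holds with
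$$H=2\eta^{-1/2}\big(2\Delta(\Delta+1)\big)^r\gamma^{D/2}.$$
Lemma 5 again gives $D\le Cr$. ∎

A matching upper bound follows from the finite-determination idea of Gilbert and Tan [17].

**Lemma 6.** Suppose $S>0$, $0<\theta<1$ and $F(\lambda_j)^{\rm T}SF(\lambda_j)\le\theta^2S$ for $j\ge2$. If $\sqrt M\theta^r<1$, there is a contractive terminal set of order $r$.

*Proof.* Put $\theta_1=M^{1/(2r)}\theta<1$ and
$$p(X)=\max_{0\le k<r}\ \max_i\ \theta_1^{-k}\|(\mathcal LF(\mathcal L)^kX)_i\|_S.$$
Orthogonal diagonalization of $\mathcal L$ gives
$$\max_i\|(\mathcal LF(\mathcal L)^rX)_i\|_S\le\sqrt M\theta^r\max_i\|(\mathcal LX)_i\|_S.$$
Hence $p(F(\mathcal L)X)\le\theta_1p(X)$. ∎

**Remark 1.** Consider the design of [1, Theorem 6], in its notation. For $j\ge2$, the number $\xi_j=c\lambda_j/(1+\alpha)$ lies in $[\delta/(1+\alpha),1]$. The modified Riccati equation gives
$$F(\lambda_j)^{\rm T}S_2F(\lambda_j)=A^{\rm T}S_2A-(2\xi_j-\xi_j^2)H\le S_2-Q_2.$$
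So for fixed $\alpha,\delta,Q_2$, Lemma 6 applies with $\theta$ independent of the graph. On bounded-degree graphs that satisfy the design conditions, the least order is $\Theta(\log M)$.

### D. Width of Robust Terminal Sets

**Theorem 4.** Let $\rho(A)>1$. There are $\kappa',\beta>0$, depending only on $A$ and $\Delta$, with the following property. For every $B$, every graph with degrees at most $\Delta$, every consensus gain and every $0<\varepsilon\le1/2$, an $\varepsilon$-robust terminal set of width $s$ satisfies
$$s\ge\kappa'\varepsilon^\beta M.$$

*Proof.* Let $t$ be the largest integer with $s(\Delta+1)^{t+1}\le M/2$. We will show
$$\gamma^t\le C\varepsilon^{-2n}. \tag{4}$$
Since $M<2s(\Delta+1)^{t+2}$, this proves the theorem with $\beta=2n\log(\Delta+1)/\log\gamma$. We may assume $t\ge n$. Then the diameter exceeds $n$, so $\lambda_2>\lambda_0$. Write $G=BK$.

*Step 1: two seminorms.* The set $\mathcal T$ is an intersection of half-spaces $\{\phi X\le1\}$. Here $\phi=(\phi_1,\dots,\phi_M)$ ranges over a bounded family of real rows with at most $s$ nonzero blocks. For $X\in\mathbb C^{Mn}$ and $u\in\mathbb C^n$, define
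$$p(X)=\sup_\phi|\phi X|,\qquad |u|_*=\sup_\phi\sum_i|\phi_iu|=\sup_{\|f\|_\infty\le1}p(f\otimes u).$$
The real unit ball of $p$ is $\mathcal T\cap(-\mathcal T)$, and $p(X)=\sup_{|\omega|=1}p({\rm Re}\,\omega X)$. So no admissible $F(\mathcal L_w)$ increases $p$.

For real edge weights $\sigma$ of modulus at most one,
$$2\varepsilon\,\mathcal L_\sigma\otimes G=F(\mathcal L_{1-\varepsilon\sigma})-F(\mathcal L_{1+\varepsilon\sigma}).$$
Also $I\otimes A=F(\mathcal L)+\mathcal L\otimes G$. Hence, for complex weights of modulus at most one,
$$p((\mathcal L_\sigma\otimes G)X)\le\tfrac2\varepsilon p(X),\qquad p((I\otimes A)X)\le\tfrac2\varepsilon p(X). \tag{5}$$
In particular, $|Au|_*\le2|u|_*/\varepsilon$.

*Step 2: a test for $Gu$.* Orient the edges, writing $(i,j)$ for the edge with tail $i$. By greedy coloring, partition them into at most $2\Delta^2$ induced matchings. In such a matching, distinct edges are disjoint and no edge of the graph joins them.

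Let $u\in\mathbb C^n$ and $b\ge0$. Suppose that for each $\phi$ and each of these matchings $\mathcal M$, there is $Y$ with $p(Y)\le b$ and $Y_i-Y_j=u$ on all $(i,j)\in\mathcal M$ that meet the support of $\phi$. We claim that
$$|Gu|_*\le Cb/\varepsilon. \tag{6}$$
Indeed, choose $\sigma$ supported on $\mathcal M$ with suitable phases. Then
$$\sum_{(i,j)\in\mathcal M}|(\phi_i-\phi_j)Gu|=\phi(\mathcal L_\sigma\otimes G)Y\le2b/\varepsilon.$$
Sum over the matchings and apply Lemma 1 to $(\phi_iGu)_i$. This proves (6).

Take $Y=f\otimes u$, where $f$ is the indicator of the tails of $\mathcal M$. This gives
$$|Gu|_*\le C|u|_*/\varepsilon\qquad\text{for all }u. \tag{7}$$

*Step 3: an unstable eigenvector.* Let $Av=av$ with $v\ne0$ and $|a|=\rho(A)$. Let $A_k$ equal the inverse of $A^k$ on the generalized eigenspace of $a$, and zero on the other generalized eigenspaces. Then $A_k\in\mathbb C[A]$ and $\|A_k\|_2\le C\gamma^{-k}$. So $A_k$ is a polynomial in $A$ of degree less than $n$, with coefficients at most $C\gamma^{-k}$ in modulus. By (5),
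$$p((I\otimes A_k)X)\le C\varepsilon^{1-n}\gamma^{-k}p(X). \tag{8}$$

Fix $\phi$. At most $M/2$ nodes lie within distance $t+1$ of its support. So there is a zero-sum $f$ with $\|f\|_\infty\le1$ that equals one on these nodes. Let $X(k)=F(\mathcal L)^k(f\otimes v)$. Then $p(X(k))\le|v|_*$ and $X(k)\to0$. Moreover,
$$(I\otimes A_k)X(k)-(I\otimes A_{k+1})X(k+1)=(\mathcal L\otimes A_{k+1}G)X(k).$$
Summing over $k\ge t$ gives
$$(I\otimes A_t)X(t)=\mathcal LZ,\qquad Z=\sum_{k\ge t}(I\otimes A_{k+1}G)X(k).$$
At nodes $i$ within distance one of the support, $X(t)_i=a^tv$. Therefore $(\mathcal LZ)_i=v$ at these nodes.

Given $\mathcal M$, let $\sigma$ be $1/2$ on its edges, one on the other edges incident to its tails, and zero elsewhere. Put $Y=(\mathcal L_\sigma\otimes I)Z$. Since $\mathcal M$ is induced, each $(i,j)\in\mathcal M$ satisfies
$$Y_i=(\mathcal LZ)_i-\tfrac12(Z_i-Z_j),\qquad Y_j=\tfrac12(Z_j-Z_i).$$
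Thus $Y_i-Y_j=v$ whenever the edge meets the support. By (5) and (8), $p(Y)\le C\varepsilon^{-n}\gamma^{-t}|v|_*$. Now (6) gives
$$|Gv|_*\le C\varepsilon^{-n-1}\gamma^{-t}|v|_*. \tag{9}$$

*Step 4: use of consensus.* The eigenvalues of $T=aI-F(\lambda_2)$ have moduli between $|a|-1$ and $|a|+1$. By Cayley–Hamilton, $T^{-1}$ is a polynomial in $T$ of degree less than $n$, with coefficients at most $C$ in modulus. By (5) and (7), $|Tu|_*\le C|u|_*/\varepsilon$. Since $Tv=\lambda_2Gv$, inequality (9) gives
$$|v|_*\le C\varepsilon^{1-n}|Gv|_*\le C\varepsilon^{-2n}\gamma^{-t}|v|_*.$$
If $|v|_*=0$, then ${\rm Re}(f\otimes v)\in\mathcal T$ for all $f\in\mathbb C^M$. The input constraints would force $Kv=0$, and then $Tv=0$, which is impossible. So $|v|_*>0$, and (4) follows. ∎

## VI. Discussions on Design Conditions

### A. Conditions on the Subsystems

Theorems 2 and 3 place the threshold exactly at $\rho(A)=1$. At or below it, order three suffices on every graph. Above it, for each $r$ and $\Delta$, only finitely many graphs carry a terminal set of order $r$, even if the gain is redesigned for each graph.

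In particular, for $\rho(A)>1$ and bounded degree, the set (2) is not invariant on any sufficiently large network. Unequal budgets or different local weighting matrices cannot repair it.

The gains in Theorems 1 and 2 are small and depend on the graph. We give no estimate of the size of the resulting sets, and do not claim that orders two and three are minimal.

### B. Conditions on the Information Structure

The lower bounds concern time-invariant sets in the agents' states, under the static protocol of Section III. Schemes with online budgets or shared targets [3]–[5] fall outside this class. For exponentially unstable agents, our results give a reason to use such additional variables.

One case remains open. On graphs with short cycles or leaves, we do not exclude bounded-radius sets that use individual neighbor states and are either nonconvex or not robust.

## VII. Examples

### A. Example: Semi-stable Case

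Take $A=B=1$ on a path with three nodes. The protocol of [1] gives $X^+=(I-h\mathcal L)X$ with $0<h<1/3$. After scaling the state, (2) reads $X_i(\mathcal LX)_i\le36$.

The state $X=(12,9,2)$ has $\mathcal LX=(3,4,-7)$, so it satisfies all three constraints. However,
$$X_1^+(\mathcal LX^+)_1=(12-3h)(3+h)=36+3h(1-h)>36.$$
Thus (2) is not invariant for any of these gains. Theorem 1 supplies a contractive replacement for small $h$.

### B. Example: Unstable Case

Take the non-bipartite $6$-regular Ramanujan graphs of [18]. They exist for infinitely many $M$, their nonzero Laplacian eigenvalues lie in $[6-2\sqrt5,\,6+2\sqrt5]$, and their girth is at least $\frac23\log_5M$.

Let $A=1.05$ and $B=1$. The conditions of [1, Theorem 6] hold on all these graphs with
$$S_2=1,\quad Q_2=0.00775,\quad\alpha=1/4,\quad\delta=1/8,\quad c=1/11,\quad W=I.$$
The gain is $K=0.84/11$, and $|F(\lambda_j)|<0.94$ for $j\ge2$. For weights in $[1/2,3/2]$, the corresponding bound is $0.992$. So a small Euclidean tube around the consensus subspace is a $\frac12$-robust terminal set.

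Consensus therefore has a rate and a robustness margin independent of $M$. Nevertheless, by Theorem 3 and Lemma 6, the least order and the least radius of a terminal set, over all gains, are both $\Theta(\log M)$. By Theorem 4, the least width of a $\frac12$-robust terminal set is $\Theta(M)$. For $A=1$ on the same graphs, all three quantities are at most two.

## VIII. CONCLUSIONS

We have studied when the terminal constraint of receding horizon consensus can be divided among the agents without losing invariance, for static linear protocols on undirected graphs. Without exponentially unstable modes, three Laplacian exchanges suffice for a suitable gain. With such a mode and bounded degree, logarithmically many are necessary for every gain. In that case, a closed convex terminal set with a fixed robustness margin also needs a constraint on a fixed fraction of the network.
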